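# Classical Sampling and Forced Mode Separation of Mixed IQP-QCBMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed IQP-QCBM is a weighted mixture of two-body instantaneous quantum polynomial-time (IQP) circuits, called branches. It is trained classically under a maximum mean discrepancy (MMD) loss and is meant to be sampled on quantum hardware. Classical samplers with inverse-polynomial MMD error are known for weak or sparse couplings, while dense order-one couplings have remained open. We settle the problem for all couplings. After two numbers per qubit are corrected, a classical mean-field model reproduces every low-body correlator of a branch, except those that contain an edge of a sparse graph. The corrections are found by linear programming and integer linear algebra. Every mixed IQP-QCBM on $n$ bits therefore has a polynomial-time classical sampler with Gaussian-kernel $\mathrm{MMD}^2=O(\log^9 n/n)$, for any angles and any number of branches. For a single mean-field model, this rate is optimal up to logarithms. The guarantee extends to every low-body kernel that does not concentrate on a few partners of each qubit. The same structure limits what a branch can represent. On low-noise binary blobs, vanishing loss forces *mode separation*: almost all of the mixture weight lies on branches that carry one mode, or two modes of equal mass. For $L\le n^{1-\delta}$ branches, the best loss on a worst-case target is $\Theta(1/L)$, the rate attained by $L$ stored bit strings.

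## I. Introduction

Quantum circuit Born machines (QCBMs) built from IQP circuits separate training from sampling. Their Pauli-$Z$ correlators can be estimated classically, so an MMD loss can be minimized without a quantum computer [1,2]. Sampling their output in total variation is believed to be classically hard [3,4].

Slim *et al.* [5] and Lee and Kim [6] enlarge this model by mixing several two-body circuits. Lee and Kim prove that the mixture is locally trainable and that it can improve on one circuit only if its branches differ. They observe that the best mixtures assign different modes of the data to different branches, and that trained branches use their two-body angles. They leave open whether this structure retains a sampling separation, and how mixture size, modeling power and sampling complexity are related.

Three recent works ask whether a classical sampler can match the statistics that the loss measures. Crognaletti *et al.* [7] reach any fixed accuracy for the Gaussian kernel, with a running-time exponent that grows with the accuracy. Kurkin, Molteni and Dunjko [8] treat anticoncentrated circuits and linearly independent lists of parities. Closest to this work, Xu *et al.* [9] give a mean-field sampler with $\mathrm{MMD}^2=O(n^{-2})$ for couplings of order $n^{-1/2}$, and $O(n^{-1})$ for $O(n)$ coupled pairs. Its error can be constant for dense order-one couplings. They leave that regime open, together with kernels that reweight the body orders.

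We address two questions without restricting the angles: whether a mixed IQP-QCBM can be sampled classically at the level of its loss, and how much of a target one branch can represent.

For the first question we prove a structure theorem. The error bound of Ref. [9] for a correlator is a sum of squared couplings, whose row sums can be of order $n$. We add one self-coupling and one phase shift per qubit. The squared couplings are then replaced by a matrix whose row sums are *independent of $n$ and of the circuit*. In this sense every two-body circuit behaves like a sparse one. A polynomial-time sampler with inverse-polynomial error follows.

For the second question we use the structure theorem to prove that mode separation is necessary on the binary-blob family, at the noise level used in Ref. [6] and for large $n$. We find the exact number of branches that this family requires. We also determine the worst-case trade-off between loss and branch count.

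Section II defines the models and the loss. Section III gives the classical sampler, and Sec. IV gives the expressivity results. Sections V and VI contain the discussion and conclusion. Complete proofs are in the appendices.

## II. Mixed IQP-QCBM and its classical counterpart

### A. Branches and their correlators

A *branch* applies

$$U(\boldsymbol\theta)=\exp\Big(i\sum_j\theta_jX_j+i\sum_{j<l}\theta_{jl}X_jX_l\Big)$$

to $|0\rangle^{\otimes N}$ and measures the first $n\le N$ qubits. The interaction graph is unrestricted, and we write $\theta_{lj}=\theta_{jl}$. A *mixed IQP-QCBM* is a mixture $p_\Theta=\sum_{\ell=1}^L\pi_\ell p_\ell$ of branch distributions. Reference [6] takes $N=n$; we also allow hidden qubits inside a branch.

The correlator of a distribution $p$ on a set $A\subseteq[n]$ is $z_A(p)=\mathbb E_{x\sim p}\prod_{j\in A}(-1)^{x_j}$. In statements about running time, angles are rational multiples of $\pi$, and polynomial dependence on their bit length is understood. The letter $C$ denotes absolute constants.

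### B. Low-body MMD loss

A probability distribution $w$ on subsets of $[n]$ defines

$$\mathrm{MMD}_w^2(p,q)=\sum_Aw_A\big(z_A(p)-z_A(q)\big)^2 .$$

Every normalized translation-invariant kernel gives a loss of this form [10]. The Gaussian kernel includes each qubit in $A$ independently with probability $\bar m/n$, where $\bar m$ is the mean Pauli weight [6,11]. For this kernel we drop the subscript and write $\mathcal L(\Theta)=\mathrm{MMD}^2(p_{\rm data},p_\Theta)$. Unless stated otherwise, $\bar m>0$ is fixed.

Our bounds depend on the kernel through its *pair concentration*

$$\lambda(w)=\sum_{j=1}^n\ \max_{l\ne j}\ \Pr_{A\sim w}[\,j,l\in A\,].$$

It is small when no qubit is tested mostly with the same partner. The Gaussian kernel has $\lambda(w)=\bar m^2/n$. Any permutation-invariant weighting of the body orders up to $k$ has $\lambda(w)\le k^2/n$. Uniform weight on any list of $M$ distinct pairs has $\lambda(w)\le n/M$.

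### C. Cosine models

A *cosine model* is a classical sampler. It draws a vector $s$ of independent uniform signs and computes an affine function $h(s)\in\mathbb R^n$. It then outputs independent bits with $\mathbb E[(-1)^{x_j}\mid s]=\cos h_j(s)$.

Given a branch and $d,\alpha\in\mathbb R^n$, the *corrected mean-field model* $q_{d,\alpha}$ is the cosine model with $s\in\{\pm1\}^N$ and

$$h_j(s)=2\theta_j+2\sum_{l\ne j}\theta_{jl}s_l+\pi d_js_j+\pi\alpha_j . \tag{1}$$

We call $d_j$ a self-coupling and $\alpha_j$ a phase shift. The case $d=\alpha=0$ is the sampler of Xu *et al.*, who prove

$$|z_A(p)-z_A(q_{0,0})|\le4\sum_{j<l\in A}\theta_{jl}^2 . \tag{2}$$

Some correction is needed in general. If $N=n$ is even, all $\theta_j=0$ and all $\theta_{jl}=\pi/4$, then every two-body correlator equals $1$ for the circuit and $0$ for $q_{0,0}$.

## III. Classical sampling at arbitrary couplings

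### A. Structure of the correlators

**Theorem 1 (Mean field up to a sparse defect).** *Let $p$ be the distribution of any branch, and let $\mathcal A$ be a family of subsets of $[n]$ of size at most $k$, with $k\ge1$. Let $0<\varepsilon\le1/2$ and $D=k+\lceil\ln(1/\varepsilon)\rceil$. There are $d,\alpha\in\mathbb R^n$ and numbers $c_{jl}\ge0$ such that*

$$|z_A(p)-z_A(q_{d,\alpha})|^2\le\varepsilon+\sum_{j\ne l\in A}c_{jl}\quad(A\in\mathcal A),\qquad\max_j\sum_{l\ne j}c_{jl}\le CD^9 . \tag{3}$$

*They can be computed deterministically in time polynomial in $N$, $|\mathcal A|$, $2^k$ and $\ln(1/\varepsilon)$.*

To interpret Eq. (3), fix $k$ and a tolerance $\delta$, and let $\mathcal A$ contain all sets of size at most $k$. Take $\varepsilon=\delta^2/2$, and join $j$ to $l$ when $c_{jl}>\delta^2/(2k^2)$. This graph has $O(n)$ edges. Every correlator of order at most $k$ that contains no edge is reproduced within $\delta$.

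*Proof sketch.* A correlator is an average over sign patterns $u$ on $A$. A pattern contributes only if the rescaled coupling matrix $V$ maps it close to an integer vector outside $A$. The mean-field model multiplies its contribution by an unwanted factor, determined by $Vu$ inside $A$.

Symmetry of $V$ implies that two contributing patterns that share only qubit $j$ usually need the same diagonal entry $V_{jj}$ to give this factor modulus one. A minimax argument selects one value $d_j$ for all patterns.

A sign remains, and it is quadratic in $u$. We show that $V$ can be corrected so that all contributing patterns that avoid a sparse graph are near-integer relations in every relevant coordinate. The quadratic sign is then exactly a character on the group that these patterns generate. A phase shift $\alpha$ cancels it. Appendix A gives the full proof.

The principle that a qubit with many partners behaves classically also underlies the product-state approximations of Brandão and Harrow [12]. Our correction of $V$ is in the spirit of self-correction [13]. The last step is an approximate, real-valued analogue of the fact behind the hidden linear function problem [14], that a quadratic form is linear on its kernel.

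### B. The sampler

Averaging Eq. (3) gives

$$\mathrm{MMD}_w^2(p,q_{d,\alpha})\le\varepsilon+CD^9\lambda(w) \tag{4}$$

for all $w$ supported on $\mathcal A$ simultaneously. For fixed $k$, the kernel may therefore be chosen after the sampler is known. When the kernel is given in advance, enumeration is unnecessary and $k$ may grow with $n$.

**Theorem 2 (Classical sampling of every mixed IQP-QCBM).** *Let $w$ be an efficiently samplable distribution on sets of size at most $k$, with $\lambda(w)\le\lambda$ and $0<\lambda\le1/2$. For every mixed IQP-QCBM, a classical algorithm draws one branch index and then, in time $\mathrm{poly}(N,1/\lambda)$, outputs a sample from a distribution $q$ with*

$$\mathrm{MMD}_w^2(p_\Theta,q)\le C\lambda\big(k+\ln(1/\lambda)\big)^9 .$$

*For the Gaussian kernel of any bandwidth, the time is $\mathrm{poly}(N)$ and*

$$\mathrm{MMD}^2(p_\Theta,q)\le C\,\frac{(1+\bar m)^2(\bar m+\ln n)^9}{n}. \tag{5}$$

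The error is $O(\log^9n/n)$ for fixed $\bar m$, and it vanishes whenever $\bar m=o(n^{1/11})$. It does not depend on the number of branches or hidden qubits.

*Proof sketch.* Apply the construction of Theorem 1 to sign patterns drawn from the kernel. Only $2n$ numbers are fitted, so polynomially many draws suffice. Convexity passes the bound to the mixture. See Appendix B.

Conversely, every cosine model is exactly the output of a branch with one hidden qubit per latent sign. Branches with hidden qubits and cosine models thus describe the same distributions, up to $\mathrm{MMD}^2=O(\log^9n/n)$.

### C. Optimality of the rate

**Proposition 1.** *For even $n$ there is a branch $p$ such that every cosine model $q$, with any number of latent signs, has $\mathrm{MMD}^2(p,q)=\Omega(1/n)$.*

The branch consists of $n/2$ independent entangled pairs (Appendix B). The defect term in Eq. (3) therefore cannot be removed.

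## IV. Mixture expressivity and the necessity of mode separation

The binary-blob target [2,6] has patterns $\xi^1,\dots,\xi^K\in\{\pm1\}^n$, masses $\mu_1,\dots,\mu_K>0$ and a noise rate $\eta$. A sample chooses pattern $b$ with probability $\mu_b$ and flips each spin independently with probability $\eta$.

### A. Vanishing loss forces mode separation

Fix $K$ and let $n\to\infty$. Call the patterns *generic* if $n^{-1}\sum_j\prod_{b\in S}\xi_j^b\to0$ for every $S\subseteq[K]$ of size two or four. Random patterns are generic almost surely.

The *mode profile* $\beta^{(\ell)}$ of branch $\ell$ is the distribution of the pattern nearest to its output, with ties broken arbitrarily. Let

$$\mathcal E=\{\tfrac12(\delta_b+\delta_{b'}):b,b'\in[K]\}$$

be the set of profiles consisting of one mode or of two equally likely modes.

**Theorem 3 (Forced mode separation).** *Consider a blob target with fixed $K$ and $\mu$, generic patterns, and fixed $\eta<(2-\sqrt2)/8\approx0.073$.*

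*(i) Every sequence of mixed IQP-QCBMs with $\mathcal L\to0$, with any number of branches, satisfies*

$$\sum_\ell\pi_\ell\,\mathrm{dist}\big(\beta^{(\ell)},\mathcal E\big)\to0 .$$

*(ii) Such a sequence with $L$ branches exists if and only if $\mu$ is a convex combination of at most $L$ elements of $\mathcal E$. The least $L$ is $\lceil K/2\rceil$ for equal masses, and $K$ for Lebesgue-almost every $\mu$.*

The benchmark of Ref. [6] has $K=8$, equal masses and $\eta=0.05$. Its large-$n$ version with generic patterns needs exactly four branches, or two ancillas. Specialization of the branches is then a property of every accurate fit, whichever initialization produced it.

*Proof sketch.* Replace each branch by a cosine model, and label each latent vector by the mode it produces. Exchanging some coordinates between two latent vectors gives four vectors whose phases obey a linear relation. A Tsirelson-type inequality [15] forces their labels to agree in pairs. The indicator of each label is then close to an affine Boolean function, whose mean is $0$, $1/2$ or $1$. See Appendix C.

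### B. Loss versus branch count

**Theorem 4 (Worst-case value of a branch).** *Fix $\delta>0$ and $0\le\eta<1/2$. There are a constant $c>0$ and an integer $K_0$ with the following property. For $1\le L\le n^{1-\delta}$, take the equal-mass blob target with $K_0L$ independent uniform patterns. With probability $1-o(1)$, every mixed IQP-QCBM with $L$ branches has $\mathcal L\ge c/L$. Conversely, every target admits a mixture of $L$ point masses with $\mathcal L\le1/L$.*

A point mass is a branch without couplings. On worst-case targets, the $\Theta(n^2)$ couplings of a branch therefore save at most a constant factor in mixture size.

*Proof sketch.* On a grid of latent vectors, the numbers $e^{ih_j}$ form a rank-one matrix. Such a matrix correlates poorly with the signs of distinct random patterns. A cosine model can therefore cover only a bounded number of patterns, and the four-body correlators detect the uncovered ones. See Appendix C.

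## V. Discussion

Our results concern the statistics measured by the loss. They do not give classical sampling in total variation, and they are compatible with the hardness results of Refs. [3,4]. The bounds are asymptotic and their constants are large. For weak couplings, the $O(n^{-2})$ bound of Ref. [9] is sharper than ours. Proposition 1 restricts single cosine models and does not exclude more accurate classical samplers of another kind.

Theorem 2 relies on the circuit description. Matching a supplied list of realizable two- and four-body moments is NP-hard at constant accuracy [7]. This remains true at small pair concentration. Copy every bit $W$ times, and test each listed parity on randomly chosen copies. Then $\lambda(w)\le4/W$, and a sampler for the new loss gives one for the old loss by reading a random copy of each bit.

Gates of higher weight can perform this copying inside an IQP circuit. Extending Theorem 2 to arbitrary gates would therefore solve moment matching for arbitrary low-body lists, which is open [8]. For two-body circuits, the case that remains is a loss sensitive to the sparse defect in Eq. (3). Examples are losses on nearest-neighbor statistics, and the Gaussian loss at precision below $1/n$.

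## VI. Conclusion

At any coupling strength, the low-body correlators of a two-body IQP circuit are those of a classical mean-field model, up to a sparse defect. Every mixed IQP-QCBM can therefore be sampled classically to inverse-polynomial accuracy in its Gaussian training loss. The same description shows that mode separation is forced on low-noise blobs and that the worst-case loss is $\Theta(1/L)$ for $L\le n^{1-\delta}$. A superpolynomial sampling advantage that is visible in a low-body loss would need gates of higher weight, a kernel concentrated on a few partners of each qubit, or a precision finer than that of Theorem 2.

## References

[1] M. Van den Nest, Quantum Inf. Comput. **11**, 784 (2011).

[2] E. Recio-Armengol, S. Ahmed, and J. Bowles, Train on classical, deploy on quantum, arXiv:2503.02934.

[3] M. J. Bremner, R. Jozsa, and D. J. Shepherd, Proc. R. Soc. A **467**, 459 (2011).

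[4] M. J. Bremner, A. Montanaro, and D. J. Shepherd, Phys. Rev. Lett. **117**, 080501 (2016).

[5] J. Slim, S. Monaco, F. Rehm, D. Krücker, and K. Borras, arXiv:2605.27735.

[6] Y. Lee and H. Kim, Trainability and mode separation of mixed IQP-QCBMs, arXiv:2607.27883.

[7] G. Crognaletti *et al.*, Train classically, deploy classically: spoofing quantum generative modeling?, arXiv:2612.00529.

[8] A. Kurkin, R. Molteni, and V. Dunjko, Towards understanding quantum advantage in generative modeling, arXiv:2612.02404.

[9] J. Xu, C. Li, D. Zeng, and Q. Zhao, Trained IQP Born machines are classically sampleable at their training precision, arXiv:2612.25784.

[10] A. Kurkin, K. Shen, S. Pielawa, H. Wang, and V. Dunjko, arXiv:2510.08476.

[11] M. S. Rudolph *et al.*, npj Quantum Inf. **10**, 116 (2024).

[12] F. G. S. L. Brandão and A. W. Harrow, Commun. Math. Phys. **342**, 47 (2016).

[13] M. Blum, M. Luby, and R. Rubinfeld, J. Comput. Syst. Sci. **47**, 549 (1993).

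[14] S. Bravyi, D. Gosset, and R. König, Science **362**, 308 (2018).

[15] B. S. Cirel'son, Lett. Math. Phys. **4**, 93 (1980).

[16] M. Foss-Feig, K. R. A. Hazzard, J. J. Bollinger, A. M. Rey, and C. W. Clark, New J. Phys. **15**, 113008 (2013).

[17] R. Kannan and A. Bachem, SIAM J. Comput. **8**, 499 (1979).

[18] A. W. Harrow and A. Montanaro, J. ACM **60**, 3 (2013).

[19] A. Westover, E. Yu, and K. Zheng, New direct sum tests, Proc. ITCS (2025).

[20] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Theorem 4.4.5.

[21] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Sec. 9.5.

## Contents of the appendices

- Appendix A: Structure of the correlators (Theorem 1)
- Appendix B: Sampling and optimality (Theorem 2 and Proposition 1)
- Appendix C: Expressivity of the mixture (Theorems 3 and 4)

## Appendix A: Structure of the correlators

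### 1. Correlators as averages over words

Set $\phi_j=2\theta_j/\pi$, $V_{jl}=2\theta_{jl}/\pi$ and $V_{jj}=0$. The matrix $V$ is symmetric. For a real number $x$, let $\|x\|$ be its distance to $\mathbb Z$.

A *word* is a vector $u\in\{0,\pm1\}^n$, padded with zeros to length $N$. Its support is $S(u)$. Given $d,\alpha\in\mathbb R^n$, padded in the same way, put $\tilde V=V+\mathrm{diag}(d)$ and

$$F(u)=\prod_{l\notin S(u)}\cos\pi(Vu)_l,\qquad G(u)=e^{i\pi\alpha\cdot u}\prod_{j\in S(u)}\cos\pi(\tilde Vu)_j,$$

$$\mathrm{err}(u)=F(u)^2\,|1-G(u)|^2\in[0,4].$$

The next lemma is the computation of Ref. [9] with $d$ and $\alpha$ included; see also Ref. [16].

**Lemma 1.** *For $u$ uniform among the words with support $A$,*

$$|z_A(p)-z_A(q_{d,\alpha})|^2\le\mathbb E_u\,\mathrm{err}(u).$$

*Proof.* Only generators that meet $A$ in exactly one qubit anticommute with $Z_A$. Evaluating $\langle0|U^\dagger Z_AU|0\rangle$ in the $X$ basis gives

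$$z_A(p)=\mathbb E_s\cos\pi\Big(\sum_{j\in A}\phi_js_j+\sum_{j\in A,\,l\notin A}V_{jl}s_js_l\Big)=\mathbb E_u\,e^{i\pi\phi\cdot u}F(u).$$

For the second equality, let $u$ be the restriction of $s$ to $A$ and average the other signs. The result is real because $F$ is even.

For the classical model, $\prod_{j\in A}\cos h_j=\mathbb E_ue^{iu\cdot h}$ and $u\cdot h=\pi(\phi+\alpha)\cdot u+\pi s\cdot\tilde Vu$. Since $(\tilde Vu)_l=(Vu)_l$ for $l\notin A$, averaging over $s$ gives $z_A(q_{d,\alpha})=\mathbb E_ue^{i\pi\phi\cdot u}F(u)G(u)$. Subtract and apply Jensen's inequality. ∎

Theorem 1 follows from Lemma 1 and the next statement, applied to all words whose support lies in $\mathcal A$.

**Theorem 1′ (Word version).** *Let $\mathcal W$ be a list of words with supports of size at most $k$, and let $\varepsilon,D$ be as in Theorem 1. In deterministic time polynomial in $N$, $|\mathcal W|$ and $D$, one can compute $d,\alpha$ and $c_{jl}\ge0$ with $\max_j\sum_{l\ne j}c_{jl}\le CD^9$ and*

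$$\mathrm{err}(u)\le\varepsilon+\sum_{j\ne l\in S(u)}c_{jl}\qquad(u\in\mathcal W).$$

Sums over $j\ne l$ run over ordered pairs. We may assume that $\mathcal W=-\mathcal W$. Note that $D\ge2$. Call $u\in\mathcal W$ *live* if

$$\sum_{l\notin S(u)}\|(Vu)_l\|^2\le D .$$

Because $\cos^2\pi x\le e^{-\pi^2\|x\|^2}$, any other word of $\mathcal W$ has

$$\mathrm{err}(u)\le4e^{-\pi^2D}\le\varepsilon. \tag{A1}$$

Let $\mathcal W_j$ be the set of live words with $u_j=1$. The *petal* of $u\in\mathcal W_j$ is $S(u)\setminus\{j\}$.

### 2. Choice of the self-couplings

**Lemma 2.** *For each $j$ one can compute $d_j$ and $c'_{jl}\ge0$, with $\sum_{l\neq j}c'_{jl}\le32D^2$, such that*

$$\|(Vu)_j+d_j\|^2\le\sum_{l\in S(u)\setminus\{j\}}c'_{jl}\qquad(u\in\mathcal W_j).$$

*Proof.* If $\mathcal W_j$ is empty, set all these numbers to zero. Otherwise, for $v\in\mathcal W_j$, put $f_l(v)=1$ if $l\in S(v)$ and $f_l(v)=\|(Vv)_l\|^2$ if not. Then $\sum_lf_l(v)\le2D$. Define

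$$a(u,v)=\sum_{l\in S(u)\setminus\{j\}}f_l(v).$$

We claim that all $u,v\in\mathcal W_j$ satisfy

$$\|(Vu)_j-(Vv)_j\|^2\le2D\,[a(u,v)+a(v,u)]. \tag{A2}$$

If the petals meet, the right side exceeds $1$. If they are disjoint, we use the identity $v\cdot Vu=u\cdot Vv$ in the form

$$(Vu)_j-(Vv)_j=\sum_{l\ne j}u_l(Vv)_l-\sum_{l\ne j}v_l(Vu)_l .$$

There are at most $2D$ nonzero terms. Those in the first sum have $l\notin S(v)$, and those in the second have $l\notin S(u)$. The triangle and Cauchy–Schwarz inequalities give Eq. (A2).

The matrix $a(u,v)-a(v,u)$ is skew-symmetric, so the zero-sum game it defines has value zero. By the minimax theorem there is a distribution of $v\in\mathcal W_j$ such that

$$\mathbb E_v\,a(v,u)\le\mathbb E_v\,a(u,v)\qquad\text{for every }u\in\mathcal W_j .$$

It is found by linear programming. With Eq. (A2), this gives

$$\Phi(u):=\mathbb E_v\|(Vu)_j-(Vv)_j\|^2\le4D\sum_{l\in S(u)\setminus\{j\}}\mathbb E_vf_l(v).$$

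Let $u^*$ minimize $\Phi$, and set $d_j=-(Vu^*)_j$. Minkowski's inequality gives

$$\|(Vu)_j+d_j\|\le\Phi(u)^{1/2}+\Phi(u^*)^{1/2}\le2\Phi(u)^{1/2}.$$

Take $c'_{jl}=16D\,\mathbb E_vf_l(v)$. ∎

Fix this $d$, and write

$$\tilde Vu=\nu(u)+e(u),\qquad\nu(u)\in\mathbb Z^N,\quad e(u)\in(-\tfrac12,\tfrac12]^N .$$

For a live word $u$, Lemma 2 applied to $u_ju$ for each $j\in S(u)$ gives

$$\sum_{j\in S(u)}e_j(u)^2\le\sum_{j\ne l\in S(u)}c'_{jl}. \tag{A3}$$

Since $u_j$ is odd on $S(u)$, we also have

$$G(u)=e^{i\pi[\alpha\cdot u-u\cdot\nu(u)]}\prod_{j\in S(u)}\cos\pi e_j(u). \tag{A4}$$

Equation (A3) controls the product. It remains to cancel the phase.

### 3. Choice of the phase shifts

Set

$$\kappa=\frac1{12D^3},\qquad R=\frac D{\kappa^2}=144D^7,\qquad B=5RD .$$

Call a live word $u$ *good* if $|e_j(u)|\le\kappa$ for all $j\in S(u)$. This property is invariant under $u\to-u$. The *exceptional set* of a good word is $H(u)=\{l:|e_l(u)|>\kappa\}$. It is disjoint from $S(u)$, so liveness gives $|H(u)|\le R$.

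For each $j\in[n]$, greedily build a list $\mathcal F_j$ of good words in $\mathcal W_j$ with pairwise disjoint petals. A word with empty petal may be repeated. Stop when the list has $B$ entries or cannot be extended. Let $J=\{j:|\mathcal F_j|=B\}$, and define $Y_j$ as follows.

- If $j\notin J$, then $Y_j$ is the union of the petals in $\mathcal F_j$.
- If $j\in J$, then $Y_j$ is the set of $l$ that lie in $H(r)$ for more than half of the entries $r$ of $\mathcal F_j$.

In the first case $|Y_j|\le BD$, and in the second $|Y_j|\le2R\le BD$. In both cases $j\notin Y_j$.

Call a good word $u$ *regular* if $S(u)\cap Y_j=\emptyset$ for all $j\in S(u)$. A regular word is supported in $J$. Indeed, if $j\in S(u)\setminus J$, then $u_ju$ could have been added to $\mathcal F_j$.

**Lemma 3.** *There is $\alpha\in\mathbb R^n$ with $\alpha\cdot u\equiv u\cdot\nu(u)\pmod 2$ for every regular word $u$. It can be computed in polynomial time.*

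*Proof.* Symmetry of $\tilde V$ gives, for any two words,

$$u\cdot e(v)\equiv v\cdot e(u)\pmod1 . \tag{A5}$$

*Step 1 (the errors come from one symmetric matrix).* We construct a symmetric $J\times J$ matrix $E$, with zero diagonal and entries in $[-\frac12,\frac12]$, such that for all $j,l\in J$,

$$\|e_j(r)-E_{jl}\|\le4D\kappa\quad\text{for all but at most }4R\text{ entries }r\text{ of }\mathcal F_l . \tag{A6}$$

For $j=l$ this holds because the entries are good.

Fix $j<l$ in $J$. Say that $r\in\mathcal F_j$ and $r'\in\mathcal F_l$ *clash* if the petal of one meets the exceptional set of the other. An exceptional set meets at most $R$ disjoint petals, so at most $2RB$ pairs clash. If $r$ and $r'$ do not clash, then $r\cdot e(r')$ is within $D\kappa$ of $e_j(r')$, and $r'\cdot e(r)$ is within $D\kappa$ of $e_l(r)$. Equation (A5) then gives

$$\|e_j(r')-e_l(r)\|\le2D\kappa . \tag{A7}$$

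Choose $r_0\in\mathcal F_j$ with at most $2R$ clashes, and set $E_{jl}=E_{lj}=e_l(r_0)$. By Eq. (A7), $\|e_j(r')-E_{jl}\|\le2D\kappa$ for all but at most $2R$ entries $r'$ of $\mathcal F_l$.

At least $B/2$ entries of $\mathcal F_l$ do not clash with $r_0$. One of them, $r_0'$, has at most $4R$ clashes. If $r\in\mathcal F_j$ does not clash with $r_0'$, two applications of Eq. (A7) give $\|e_l(r)-E_{jl}\|\le4D\kappa$. This proves Eq. (A6) for both orders of the pair.

*Step 2 (subtracting $E$ removes every large error).* Let $V'=\tilde V|_{J\times J}-E$. Let $u$ be regular and $l\in J$. Choose $r\in\mathcal F_l$ whose petal avoids $H(u)$ and which satisfies Eq. (A6) for all $j\in S(u)$. This is possible because at most $R+4RD<B$ entries are excluded.

Now $r\cdot e(u)$ is within $D\kappa$ of $e_l(u)$. Also, $u\cdot e(r)$ is within $4D^2\kappa$ of $(Eu)_l$ modulo $1$. By Eq. (A5),

$$\|(V'u)_l\|\le5D^2\kappa\qquad\text{for every regular }u\text{ and every }l\in J. \tag{A8}$$

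Let $\nu'(u)\in\mathbb Z^J$ be the integer vector nearest to $V'u$. For regular $u$ and $v$, symmetry of $V'$ and Eq. (A8) bound the integer $u\cdot\nu'(v)-v\cdot\nu'(u)$ in modulus by $10D^3\kappa<1$. Hence

$$u\cdot\nu'(v)=v\cdot\nu'(u). \tag{A9}$$

*Step 3 (the sign is unchanged).* Let $u$ be regular and $j\ne l\in S(u)$. Since $l\notin Y_j$, at least $B/2>4R$ entries $r$ of $\mathcal F_j$ have $|e_l(r)|\le\kappa$. By Eq. (A6), one of them also has $\|e_l(r)-E_{jl}\|\le4D\kappa$. Thus $|E_{jl}|\le5D\kappa$, and

$$|u\cdot\nu'(u)-u\cdot\nu(u)|\le|u\cdot(\nu'(u)-V'u)|+|u\cdot Eu|+|u\cdot e(u)|\le(10D^3+D)\kappa<1 .$$

Therefore $u\cdot\nu'(u)=u\cdot\nu(u)$.

*Step 4 (the sign is a character).* Suppose that $\sum_im_iu^i=0$ for regular words $u^i$ and integers $m_i$. By Eq. (A9) and Step 3,

$$0=\Big(\sum_im_iu^i\Big)\cdot\Big(\sum_im_i\nu'(u^i)\Big)=\sum_im_i^2\,u^i\cdot\nu(u^i)+2\sum_{i<i'}m_im_{i'}\,u^i\cdot\nu'(u^{i'}).$$

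Hence $\sum_im_i\,u^i\cdot\nu(u^i)$ is even. The map $u\mapsto u\cdot\nu(u)\bmod2$ therefore extends to a homomorphism into $\mathbb R/2\mathbb Z$ on the subgroup of $\mathbb Z^n$ generated by the regular words. Since $\mathbb R/2\mathbb Z$ is divisible, it extends to all of $\mathbb Z^n$. Every such homomorphism has the form $u\mapsto\alpha\cdot u$.

To compute $\alpha$, bring the integer matrix whose rows are the regular words to Smith normal form. This form and its unimodular transformations are computable in polynomial time [17]. The congruences become diagonal, and we have shown that they are solvable. ∎

### 4. Proof of Theorem 1′

Take $d$ and $\alpha$ from Lemmas 2 and 3, and set

$$c_{jl}=4\kappa^{-2}c'_{jl}+4\cdot\mathbf 1[l\in Y_j].$$

Each row sum is at most $128D^2\kappa^{-2}+4BD=O(D^9)$. Let $c(u)=\sum_{j\ne l\in S(u)}c_{jl}$. There are four cases.

1. If $u$ is not live, Eq. (A1) applies.
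2. If $u$ is live but not good, Eq. (A3) gives $c(u)\ge4\ge\mathrm{err}(u)$.
3. If $u$ is good but not regular, then $l\in Y_j$ for some $j\ne l\in S(u)$, and again $c(u)\ge4$.
4. If $u$ is regular, Eq. (A4) and Lemma 3 give $G(u)=\prod_{j\in S(u)}\cos\pi e_j(u)\in[0,1]$. By Eq. (A3),

$$\mathrm{err}(u)\le1-G(u)\le\frac{\pi^2}2\sum_{j\in S(u)}e_j(u)^2\le c(u).$$

The construction uses $n$ linear programs, $n$ greedy scans and one Smith normal form, all on rational data. ∎

## Appendix B: Sampling and optimality

### 1. Proof of Theorem 2

We may assume $1\le k\le n$. Fix a branch. Draw $M=\lceil C(n/\lambda)^3\rceil$ independent words, each with support $A\sim w$ and uniform signs. Apply Theorem 1′ to this list with $\varepsilon=\lambda$.

As a function of $(d,\alpha)$, the quantity $\mathrm{err}(u)$ has period $2$ in each coordinate. It changes by at most $8\pi kt$ when every coordinate changes by at most $t$. A grid with $(Ck/\lambda)^{2n}$ points therefore approximates all these functions uniformly within $\lambda$. Hoeffding's inequality and a union bound show that, with probability at least $1-\lambda$, both of the following hold.

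- For all $(d,\alpha)$, the empirical mean of $\mathrm{err}$ is within $3\lambda$ of its true mean.
- For all $j\ne l$, the empirical frequency of $\{j,l\}\subseteq A$ is within $\lambda/n$ of its probability.

By the second property, the empirical pair concentration is at most $2\lambda$. Theorem 1′ bounds the empirical mean of $\mathrm{err}$ by $\lambda+2CD^9\lambda$. The first property and Lemma 1 give $\mathrm{MMD}_w^2(p,q_{d,\alpha})=O(D^9\lambda)$. Since $\mathrm{MMD}_w^2\le4$ always, the same bound holds in expectation over the list.

The sampler draws $\ell\sim\pi$, computes $(d,\alpha)$ for branch $\ell$, and outputs one sample of Eq. (1). Joint convexity of $\mathrm{MMD}_w^2$ gives the claimed bound. Rounding each bit probability to accuracy $\lambda/n$ does not affect it.

For the Gaussian kernel, take $k=\lceil6\bar m+\log_2n\rceil$. The Chernoff bound gives $\Pr[|A|>k]\le2^{-k}\le1/n$. Replacing larger sets by $\emptyset$ changes the loss by at most $4/n$ and does not increase $\lambda(w)$. Apply the first part with $\lambda=(1+\bar m)^2/n$. If this exceeds $1/2$, Eq. (5) is trivial. ∎

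The same truncation and Eq. (4) show that, for fixed $\bar m$, every branch $p$ has a single cosine model $q$ with

$$\mathrm{MMD}^2(p,q)=O(\log^9n/n), \tag{B1}$$

uniformly in the angles and in $N$.

### 2. Proof of Proposition 1

Split the qubits into pairs $\{j,j'\}$ with $\theta_{jj'}=\pi/8$, and set all other angles to zero. Then $z_{\{j\}}(p)=1/\sqrt2$ and $z_{\{j,j'\}}(p)=1$.

Suppose that a cosine model has $z_{\{j,j'\}}(q)\ge19/20$, and write $h_j=\psi_0+\sum_{l\ge1}\psi_ls_l$. By Cauchy–Schwarz, $\mathbb E\cos^2h_j\ge0.9$, so $\prod_{l\ge0}\cos2\psi_l\ge0.8$. With $t_l=\min(\cos^2\psi_l,\sin^2\psi_l)$, this gives $\prod_l(1-2t_l)\ge0.8$.

Now $z_{\{j\}}(q)^2=\prod_l\cos^2\psi_l$. Either some factor equals $t_l\le0.1$, or the product equals $\prod_l(1-t_l)\ge0.8$. In both cases $|z_{\{j\}}(q)-1/\sqrt2|\ge1/20$.

Each pair thus contains a one- or two-body correlator with error at least $1/20$. Such a correlator has weight $\Omega(n^{-2})$, and there are $n/2$ pairs. ∎

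## Appendix C: Expressivity of the mixture

Put $\gamma=1-2\eta$. For $y\in[-1,1]^n$, define the overlaps $O_b(y)=\xi^b\cdot y/n$ and the vector $O(y)=(O_b(y))_{b\in[K]}$. We identify a bit string with its spin vector. For a cosine model, write $\bar O(s)=O(\cos h(s))$, with the cosine taken coordinatewise.

### 1. Two auxiliary lemmas

**Lemma 4.** *Fix $K$ and a continuous function $f$ on $[-1,1]^K$. Then $\mathbb E_pf(O)-\mathbb E_qf(O)\to0$ as $n\to\infty$ and $\mathrm{MMD}(p,q)\to0$, uniformly in $p$ and $q$. For cosine models $q$, also $\mathbb E_qf(O)-\mathbb E_sf(\bar O(s))\to0$ uniformly as $n\to\infty$.*

*Proof.* By the Weierstrass theorem, it suffices to prove the first claim for a monomial of degree $r$. Its expectation is an average of signed correlators over $r$-tuples of indices. Tuples with a repeated index form a fraction at most $r^2/n$. The others contribute a difference of at most $\mathrm{MMD}(p,q)/\Pr[|A|=r]^{1/2}$, and $\Pr[|A|=r]\to e^{-\bar m}\bar m^r/r!>0$.

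For the second claim, each $O_b$ has conditional mean $\bar O_b(s)$ and conditional variance at most $1/n$ given $s$. ∎

For $S\subseteq[N]$, a random *$S$-rectangle* consists of independent uniform $s^1,s^2\in\{\pm1\}^N$ and the vectors $s^3,s^4$ obtained by exchanging their coordinates in $S$. The next lemma is a form of the four-point affinity test studied in Ref. [19]. We derive it from the product test.

**Lemma 5.** *Suppose that $g:\{\pm1\}^N\to\{\pm1\}$ satisfies $\mathbb E\prod_{i=1}^4g(s^i)\ge1-\epsilon$ for every $S$. Then the distance from $\mathbb Eg$ to $\{0,\pm1\}$ tends to zero with $\epsilon$, uniformly in $N$.*

*Proof.* The expectation in the hypothesis is the purity $\mathrm{tr}\,\rho_S^2$ of the state $2^{-N/2}\sum_sg(s)|s\rangle$. Harrow and Montanaro [18] prove that a pure state whose purity, averaged over all $S$, is at least $1-\epsilon$ has squared overlap $1-O(\epsilon)$ with a product state. The implied constant is absolute.

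Hence there is $f(s)=\prod_lf_l(s_l)$, with $f_l=a_l+b_ls_l$ and $|a_l|^2+|b_l|^2=1$, at $L^2$ distance $\delta=O(\sqrt\epsilon)$ from $g$. Since $g^2=1$, we have $\mathbb E|f|\ge1-\delta$ and $|\mathbb Ef^2|\ge1-2\delta$. Writing $a_l\bar b_l=x_l+iy_l$, we compute

$$(\mathbb E|f_l|)^2=\tfrac12\Big(1+\sqrt{1-4x_l^2}\Big)\le1-x_l^2,\qquad|\mathbb Ef_l^2|^2=1-4y_l^2 .$$

Multiplying over $l$ gives $\sum_l|a_lb_l|^2=O(\delta)$ for small $\delta$. The largest squared Fourier coefficient of $f$ is therefore

$$\prod_l\max(|a_l|^2,|b_l|^2)\ge1-2\sum_l|a_lb_l|^2=1-O(\delta).$$

So $g$ has a Fourier coefficient of modulus $1-O(\delta)$. By Parseval's identity, either $|\mathbb Eg|\ge1-O(\delta)$ or $|\mathbb Eg|=O(\sqrt\delta)$. ∎

### 2. Proof of Theorem 3

The noise assumption says that $4\gamma>2+\sqrt2$. Fix $\delta_0>0$ with $4(\gamma-\delta_0)>2+\sqrt2$. Let $U_b$ be the sup-norm ball of radius $\delta_0$ around $\gamma$ times the $b$th unit vector. Since $\delta_0<\gamma/2$, coordinate $b$ is strictly the largest on the closure of $U_b$. Under the target, genericity implies that $O$ converges in distribution to the law that puts mass $\mu_b$ on the center of $U_b$.

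*Step 1 (labels).* Replace each branch by a cosine model satisfying Eq. (B1). By convexity, the new mixture also has vanishing loss. Let $\epsilon_\ell$ be the probability that $\bar O(s)$ lies in no ball, in model $\ell$. Apply Lemma 4 to a nonnegative continuous function that vanishes at the centers and equals $1$ outside the balls. This gives

$$\sum_\ell\pi_\ell\epsilon_\ell\to0 . \tag{C1}$$

Let $b(s)$ be the index of the ball containing $\bar O(s)$, or $1$ if there is none. Choose a continuous $f_b$ with values in $[0,1]$ that equals $1$ on $U_b$ and vanishes unless coordinate $b$ is strictly the largest. Lemma 4 gives

$$\beta_b^{(\ell)}\ge\mathbb E_{p_\ell}f_b(O)\ge\Pr[b(s)=b]-\epsilon_\ell-o(1).$$

Both $\beta^{(\ell)}$ and the law of $b(s)$ are probability vectors, so their distance is $O(\epsilon_\ell)+o(1)$, uniformly in $\ell$. The same test functions show that $\sum_\ell\pi_\ell\beta^{(\ell)}\to\mu$.

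*Step 2 (labels on a rectangle agree in pairs).* On any rectangle, $h(s^1)+h(s^2)=h(s^3)+h(s^4)$. Let $b_i=b(s^i)$, and consider a coordinate $j$ with $\prod_i\xi_j^{b_i}=-1$. Define $\omega_i=h_j(s^i)$ if $\xi_j^{b_i}=1$, and $\omega_i=h_j(s^i)+\pi$ otherwise. Then $\omega_1+\omega_2-\omega_3-\omega_4$ is an odd multiple of $\pi$. Hence

$$\sum_i\xi_j^{b_i}\cos h_j(s^i)=\sum_i\cos\omega_i\le2\Big|\cos\frac{\omega_1+\omega_2}2\Big|+2\Big|\sin\frac{\omega_1+\omega_2}2\Big|\le2\sqrt2 .$$

In every other coordinate the sum is at most $4$.

If some label occurs an odd number of times, genericity implies that a fraction $\frac12+o(1)$ of the coordinates have $\prod_i\xi_j^{b_i}=-1$. Then $\sum_i\bar O_{b_i}(s^i)\le2+\sqrt2+o(1)$. If all four overlap vectors lie in balls, this sum is at least $4(\gamma-\delta_0)$. For large $n$ these two events are incompatible. Each $s^i$ is uniform, so every label occurs an even number of times with probability at least $1-4\epsilon_\ell$.

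*Step 3 (profiles).* For each $b$, the function $g(s)=(-1)^{\mathbf 1[b(s)=b]}$ satisfies Lemma 5 with $\epsilon=8\epsilon_\ell$. So $\Pr[b(s)=b]$ is close to $0$, $\frac12$ or $1$ when $\epsilon_\ell$ is small. A probability vector with entries in $\{0,\frac12,1\}$ belongs to $\mathcal E$. Part (i) follows from Step 1, Eq. (C1) and Markov's inequality.

*Step 4 (branch count).* The set of convex combinations of at most $L$ elements of $\mathcal E$ is closed. Part (i) and $\sum_\ell\pi_\ell\beta^{(\ell)}\to\mu$ therefore give the necessity in part (ii).

For sufficiency, realize the profile $\frac12(\delta_b+\delta_{b'})$ by a star centered on qubit $1$. For $j\ge2$, choose

$$2\theta_j+2\theta_{1j}=\arccos(\gamma\xi_j^b),\qquad2\theta_j-2\theta_{1j}=\arccos(\gamma\xi_j^{b'}).$$

On qubits $2,\dots,n$, this branch is exactly the equal mixture of the two blobs. The corresponding mixture of branches matches every target correlator that omits qubit $1$, so $\mathcal L\le4\bar m/n$.

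Each element of $\mathcal E$ covers at most two modes, so $L\ge\lceil K/2\rceil$. Pairing the modes attains this bound for equal masses. Finally, the convex hulls of fewer than $K$ elements of $\mathcal E$ are finitely many sets of dimension at most $K-2$, and they have measure zero in the simplex. The $K$ single-mode profiles always suffice. ∎

### 3. Proof of Theorem 4

**Lemma 6 (Bounded mode capacity).** *There is an absolute constant $C_0$, and for each $\zeta>0$ an integer $T$, such that $K\le n$ independent uniform patterns have the following properties with probability $1-o(1)$.*

*(a) $\sum_bO_b(y)^2\le C_0$ for all $y\in[-1,1]^n$.*

*(b) Every cosine model admits a set $I\subseteq[K]$ with $|I|\le T$ and $\mathbb E_s\max_{b\notin I}|\bar O_b(s)|\le\zeta$.*

*Proof.* A $K\times n$ matrix of independent signs has operator norm $O(\sqrt n)$ with probability $1-o(1)$ [20]. This gives (a).

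For (b), put $\tau=\zeta/3$. Choose an integer $t$ with $2t^{-1/4}\le\tau$, and then $\rho>0$ with $t^4\rho^{1/3}\le\tau$.

Consider a $t\times t$ array whose cells are either empty or contain a signed pattern $\pm\xi^b$, with all indices $b$ distinct. Let $M_j$ be the matrix of $j$th coordinates, with zeros in the empty cells. Its nonzero entries are independent signs, so

$$\mathbb E\|M_j\|_{\rm op}\le\big(\mathbb E\,\mathrm{tr}(M_jM_j^{\mathsf T})^2\big)^{1/4}\le(2t^3)^{1/4}.$$

The matrices $M_j$ are independent and have norm at most $t$. There are at most $(2K+1)^{t^2}$ arrays. By Hoeffding's inequality, with probability $1-o(1)$ all of them satisfy

$$\frac1n\sum_j\|M_j\|_{\rm op}\le2t^{3/4}. \tag{C2}$$

Now fix any cosine model, and let $I=\{b:\Pr[|\bar O_b(s)|>\tau]>\rho\}$. By (a), $|I|\le T:=\lceil C_0/(\tau^2\rho)\rceil$. If $\max_{b\notin I}|\bar O_b(s)|>\tau$, label $s$ by a maximizing $b$; otherwise leave $s$ unlabeled. Each label has probability $P_b\le\rho$.

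Choose a uniform subset $S$ of the latent coordinates. Draw $t$ independent sign assignments on $S$ and $t$ on its complement, and combine them into a $t\times t$ grid. Each grid point is uniform. Two distinct points are either independent or, after averaging over $S$, form a $\frac12$-correlated pair. By hypercontractivity, such a pair lies in a set of measure $P$ with probability at most $P^{4/3}$ [21]. The probability that some label repeats in the grid is thus at most

$$t^4\sum_bP_b^{4/3}\le t^4\rho^{1/3}\le\tau .$$

Suppose that no label repeats. Fill each labeled cell with its pattern, multiplied by the sign of its overlap. For each $j$, the values $e^{ih_j}$ on the grid form a matrix $vv'^{\mathsf T}$, where $v$ and $v'$ have Euclidean norm $\sqrt t$. The sum of $|\bar O_b|$ over the labeled cells is therefore at most $tn^{-1}\sum_j\|M_j\|_{\rm op}$. By Eq. (C2), this is at most $\tau t^2$.

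Unlabeled points, grids with a repeated label, and the remaining grids each contribute at most $\tau$ to $\mathbb E_s\max_{b\notin I}|\bar O_b(s)|$. ∎

*Lower bound.* Apply Lemma 6 with $\zeta=\gamma^4/(8C_0)$, and set $K=2TL$, so that $K=O(n^{1-\delta})$. For a distribution $q$, define

$$Q_b(q)=\binom n4^{-1}\sum_{|A|=4}z_A(q)\prod_{j\in A}\xi_j^b .$$

A product distribution with mean spin vector $y$ has $Q_b=O_b(y)^4+O(1/n)$. In particular, the normalized Gram matrix of the $K$ vectors $(\prod_{j\in A}\xi_j^b)_{|A|=4}$ has entries $O_b(\xi^{b'})^4+O(1/n)$. By Lemma 6(a), its absolute row sums, and hence its norm, are at most $C_0+o(1)$. Since $\Pr[|A|=4]$ is bounded below, there is a constant $C_1$ depending only on $\bar m$ such that

$$\sum_b\big(Q_b(p_{\rm data})-Q_b(q)\big)^2\le C_1\,\mathrm{MMD}^2(p_{\rm data},q). \tag{C3}$$

Given $p_\Theta$, let $q$ be the mixture of the cosine models supplied by Eq. (B1). Let $I$ be the union of their sets from Lemma 6(b), so $|I|\le K/2$. We have $\sum_{b\notin I}\bar O_b^4\le C_0\max_{b\notin I}|\bar O_b|$ and $Q_b(p_{\rm data})\ge\gamma^4/K-O(1/n)$. Hence

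$$\sum_{b\notin I}Q_b(q)\le\frac{\gamma^4}8+o(1),\qquad\sum_{b\notin I}Q_b(p_{\rm data})\ge\frac{\gamma^4}2-o(1).$$

For large $n$, Cauchy–Schwarz and Eq. (C3) give $\mathrm{MMD}^2(p_{\rm data},q)\ge\gamma^8/(16C_1K)$. Since $\mathrm{MMD}^2(p_\Theta,q)=O(\log^9n/n)=o(1/K)$, the triangle inequality gives $\mathcal L(\Theta)\ge c/L$.

*Upper bound.* The empirical distribution of $L$ independent target samples has expected loss $L^{-1}\sum_Aw_A\big(1-z_A(p_{\rm data})^2\big)\le1/L$. Some choice of samples attains this bound. The point mass at $x$ is the branch with $\theta_j=\pi x_j/2$ and no couplings. ∎
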